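# Bandits with Linear Constraints: An Unknown Horizon Can Have a Polynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs not to know the horizon in stochastic bandits with known long-term linear constraints, where one of $N$ arms is pulled per round. An agent that does not know when its realized pull counts will be checked must keep them nearly feasible at all times. We call such an agent *paced*. For fairness floors together with $K$ further constraints, such as knapsacks, we give a horizon-free algorithm whose regret is within a factor $\tilde O(\sqrt{K+1})$ of the known-horizon minimax regret of the same constraint set, up to an additive $\tilde O(N(K+1))$. Our main result is that general linear constraints admit no doubling trick. For arbitrarily large $N$ we construct a polytope, with no bound on its number of facets, on which every paced algorithm has worst-case regret at least $N^{1/1000}$ times that of an algorithm that knows the horizon. This holds for all horizons $N^5\le T\le\exp(N^{1/1000})$. The same lower bound applies to algorithms that know $T$ but use at most $N^{1/50}$ batches.

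## 1 Introduction

This paper studies the value of knowing the horizon in the bandit model with long-term linear constraints of Liu, Xu, Wang and Fang [1]. That model checks the constraints only at the end, but their algorithm UCB-LP samples from a feasible distribution in every round. We determine whether this caution can be expensive.

We use the single-play case of the model. In each round the agent pulls one of $N\ge2$ arms. Arm $i$ has i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$. Known linear constraints $g$ define a nonempty polytope
$$\mathcal D=\{x\ge0:\ \|x\|_1=1,\ g(x)\le0\}.$$
Let $h(t)$ be the vector of pull counts after $t$ rounds, and let
$$Regret_T=T\max_{x\in\mathcal D}\mu^\top x-E[\mu^\top h(T)].$$

We compare three kinds of algorithm. Distances are in $\ell_1$, and each condition must hold on every instance.

- An algorithm is **feasible at $T$** if on every sample path there is $X\in\mathcal D$ with $\|h(T)-TX\|_\infty\le1$. Let $R^*(T)$ be the minimax regret over these algorithms, which may know $T$.
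- An algorithm is **paced** up to $T$ if $E\operatorname{dist}(h(t),t\mathcal D)\le T/N^2$ for every $t\le T$.
- An algorithm is **$F$-batched** if it meets this distance bound at $t=T$ and works in at most $F$ batches. The length and the pulls of a batch may depend on all earlier batches.

Pacing is a weak requirement. An algorithm that samples from a point of $\mathcal D$ in every round has expected distance at most $\sqrt{Nt}$, so it is paced once $T\ge N^5$. More generally, a horizon-free distance bound $\mathrm{poly}(N)\,t^{1-\delta}$, for fixed $\delta>0$, implies pacing once $T$ exceeds a polynomial in $N$.

### 1.1 Related problems and earlier work

Table 1: The factor lost against the known-horizon minimax regret of the same problem. Additive terms are omitted.

| Work | Constraints | Restriction | Factor |
|---|---|---|---|
| [4, 5] | none | unknown horizon | $O(1)$ |
| [8] | none | $O(\log\log T)$ batches | $\tilde O(1)$ |
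| Theorem 1 | floors and $K$ others | unknown horizon | $\tilde O(\sqrt{\min\{K+1,N\}})$ |
| Theorem 2 | a constructed polytope | paced, or $N^{1/50}$ batches | at least $N^{1/1000}$ |

**Unknown horizons.** Without constraints, restarting with doubled horizons preserves minimax rates [4]. Known separations, such as the one for two experts [6], concern constant factors.

**Constrained bandits.** UCB-LP [1] and SemiBwK [2] solve an LP in every round, and Patil et al. [3] enforce fairness at all times. Liu et al. name the unknown horizon as the main obstacle under fairness constraints. Carlsson et al. [7] compare anytime and end-of-time constraints in pure exploration. Their end-of-time constraint applies only to the recommendation, whereas ours covers every pull.

**Adaptivity.** Very few policy changes suffice for $\tilde O(\sqrt T)$ regret, even with knapsacks [9]. For identification in linear bandits, Maiti et al. [12] separate adaptive from non-adaptive sampling by a polynomial factor. They use the fact that a norm is easier to estimate than a vector (see also [13]), and we borrow that idea. We also draw on pointer chasing [14], its encoded form in property testing [15], and secret sharing from random codes [16].

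### 1.2 Discussion: why the horizon could matter

An agent that knows $T$ can overspend one budget, use what it learns to decide how to spend the next, and restore the balance later. A paced agent must spend all budgets together. A long trail of clues in the rewards would therefore favor the first agent.

The difficulty is that minimax regret ranges over all of $[0,1]^N$. Nature can erase a clue, lay false trails, create ties, or make the clues expensive to read. The constraints alone must ensure that a usable trail exists whenever one is needed.

### 1.3 Contributions

(a) With fairness floors and a bounded number of other constraints, an unknown horizon costs only logarithmic factors and an additive $\tilde O(N)$ (Theorem 1).

(b) On a suitable polytope, and for $N^5\le T\le\exp(N^{1/1000})$, pacing costs a polynomial factor (Theorem 2). This is our main result. It applies to every rule that picks a feasible distribution in each round, including UCB-LP.

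(c) On the same polytope and horizons, near-minimax regret requires polynomially many batches.

## 2 Main results

This section gives the statements, the construction and the main algorithm. Complete proofs are in the appendices.

### 2.1 Preliminary: notation and standard tools

Write $\Delta(x)=\max_{x'\in\mathcal D}\mu^\top(x'-x)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the Hoeffding, Bernstein and Pinsker inequalities and the chain rule for relative entropy [17].

**Fact 1.** *Let $\lambda$ maximize $\sum_i\ln\lambda_i$ over a compact convex set $\mathcal S\subset\mathbb R_+^k$, ignoring coordinates that vanish on $\mathcal S$. Then $\sum_ix_i/\lambda_i\le k$ for all $x\in\mathcal S$.*

This is the first-order optimality condition. We also need a standard kind of code [16]. Put $\alpha=1/250$.

**Lemma 1.** *For all large $k$ there is a linear map $E_k$ from a message and a seed, each of $\lfloor k/20\rfloor$ bits, to $k$ bits, with two properties. Distinct inputs have images at distance at least $k/4$. For a fixed message and a uniform seed, any set of at most $\alpha k$ output bits is uniform.*

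Shorter messages are padded with zeros.

### 2.2 The horizon is almost free for fairness and few knapsacks

**Theorem 1.** *Let $\mathcal D$ be given by floors $x_i\ge r_i\ge0$ and $K$ further linear inequalities. Put $\ell=\ln T+\min\{N,(K+1)\ln N\}$. There is an algorithm that does not know $T$, samples from a point of $\mathcal D$ in every round, and satisfies, for all $T\ge2$,*
$$Regret_T=O\big(\sqrt\ell\,\max\{R^*(T),0\}\ln T+N\ell\ln^2T\big).$$

The proof follows a known pattern. It pairs a two-point lower bound with elimination by experimental design (compare [10, 11]). The next lemma shows that small known-horizon regret forces a cheap and informative design to exist.

**Lemma 2.** *Let $\rho=(R^*(T)+2N)/T$. For every $\mu$ and every $\eta\ge2\rho$ there is $\lambda\in\mathcal D$ with $\Delta(\lambda)\le\eta$ and*
$$\sum_i\frac{(x_i-x_i')^2}{\lambda_i+1/T}\le10^4\,T\rho^2$$
*for all $x,x'\in\mathcal D$ with $\Delta(x),\Delta(x')\le\eta$.*

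### 2.3 A polynomial price for general linear constraints

**Theorem 2.** *For arbitrarily large $N$ there are a polytope $\mathcal D$ and a number $A>0$ such that the following hold whenever $N^5\le T\le\exp(N^{1/1000})$.*

1. *Some algorithm is feasible at $T$, satisfies $E[h(T)]\in T\mathcal D$, and has $Regret_T\le A\sqrt T$ on every instance.*
2. *Every algorithm that is paced or $N^{1/50}$-batched has $Regret_T\ge N^{1/1000}A\sqrt T$ on some Bernoulli instance, even if it knows $T$.*

**Parameters.** Let $\Lambda$ be a large power of two, and put
$$F=\Lambda^{10},\quad q=\Lambda^{11},\quad L=\Lambda^{12},\quad n=12q^2,\quad G=nL^{13}\Lambda^{25},$$
$$b=\Lambda^{16},\quad B=2\sqrt b,\quad d=\Lambda^{237},\quad s=Gnd,\quad\kappa=10^{-6}.$$

**Arms.** There are $G$ *gadgets*. A gadget has $n$ *stages*, a stage has $L$ *cells*, and a cell has $d$ *coordinates*, divided into *groups* of size $b$. Each coordinate $i$ is a pair of arms $i\pm$. There is one more pair $0\pm$. Thus $N=2sL+2=\Theta(\Lambda^{474})$.

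A *selection* $c$ chooses one cell in every stage, so it has $s$ coordinates. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are normalized by the number of coordinates involved. A sign vector therefore has norm one.

**Trails.** In each gadget, $q^2$ stages are the points of the plane $\mathbb F_q^2$. For each slope $a\in\mathbb F_q$, list its lines as $\ell_{a,1},\dots,\ell_{a,q}$. The other stages form $q^2$ *keys* of 11 stages each, with $q$ keys assigned to each slope.

Given $c$, assign messages as follows.

- Each key of slope $a$ names the cells of $c$ on $\ell_{a,1}$.
- For $j<q$, the line $\ell_{a,j}$ names the cells of $c$ on $\ell_{a,j+1}$.
- The line $\ell_{a,q}$ names all of $c$, in all gadgets.

Pad every message with zeros to $M=Gn\log_2L$ bits. A key splits its message into 11 shares whose XOR is the message. A line encodes each message bit by $E_q$, with separate seeds, and gives one output position to each of its points.

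The *payload* of a stage is its list of shares, of length at most $qM\le d/20$. Encode it by $E_d$ as $d$ signs. Let $Y_{c,\gamma}\subset\{\pm1\}^{nd}$ be the set of all words obtainable in gadget $\gamma$ in this way.

To *follow* a key, start from one cell in each of its stages. Decode the signs of those cells, recover the message, move to the cells it names, and repeat. This visits at most one cell per stage and ends with a selection.

**Lemma 3.** *Fix $y\in Y_{c,\gamma}$ and a set $\mathcal E$ of at most $8\kappa nd$ of its coordinates. At most $q^2/1000$ stages contain $d/8$ or more coordinates of $\mathcal E$. Moreover, at least half of the keys have the following property. If the observed signs agree with $y$ outside $\mathcal E$, then following the key from the cells of $c$ visits only cells of $c$ and returns $c$.*

**Constraints.** Let $z$ range over the vectors whose restriction to each group has norm at most one. On one gadget, let $\check\varphi_{c,\gamma}$ be the supremum of the affine minorants of
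$$\varphi_{c,\gamma}(z)=\tfrac12\|z\|^2-\kappa\mathbf 1\{z\in Y_{c,\gamma}\},$$
and put $\psi_{c,\gamma}=\check\varphi_{c,\gamma}+\frac12\|z\|^2$. This function is lower semicontinuous and 1-strongly convex. It lies between $\|z\|^2-\kappa$ and $\|z\|^2$. Let $\Psi_c$ be its average over gadgets.

For $z$ on the coordinates of $c$ and $\Psi_c(z)\le p\le1$, define the distribution $x(c,z,p)$ by
$$x_{i\pm}=\frac{1\pm z_i/B}{4s}\ \ (i\text{ in }c),\qquad x_{0\pm}=\frac{1\mp p/B}4,$$
with all other entries zero. Every arm in $c$ has rate at least $1/(8s)$.

Let $\mathcal K$ be the convex hull of these points, which is compact. Let $\mathcal D\supseteq\mathcal K$ be any polytope in the simplex whose points all lie within distance $e^{-\sqrt\Lambda}$ of $\mathcal K$.

**Rewards.** Write $\mu_{i\pm}=u_i\pm\theta_i$ and $\mu_{0\pm}=u_0\pm\nu$. Let $u_v$ and $u_c$ be the averages of $u$ over a cell $v$ and a selection $c$. Then
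$$\mu^\top x(c,z,p)=\frac{u_0}2+\frac{V(c,z,p)}{2B},\qquad V(c,z,p)=Bu_c+\langle\theta,z\rangle-\nu p.$$
Put $H(c)=\max_{z,p}V(c,z,p)$, $H^*=\max_cH(c)$ and $\nu_+=\max\{\nu,0\}$. Define the value of a cell and the *bonus* of a gadget by
$$W_v=Bu_v+\operatorname*{avg}_{\text{groups }I\subset v}\ \max_{0\le t\le1}\{t\|\theta_I\|-\nu_+t^2\},$$
$$\beta_\gamma(c)=\max_z\{\langle\theta,z\rangle-\nu_+\psi_{c,\gamma}(z)\}-\max_z\{\langle\theta,z\rangle-\nu_+\|z\|^2\}.$$
In the bonus, $\theta$ is restricted to the cells of $c$ in $\gamma$. With $W(c)=\operatorname{avg}_{v\in c}W_v$ and $\beta(c)=\operatorname{avg}_\gamma\beta_\gamma(c)$, we have
$$H(c)=\max\{-\nu,0\}+W(c)+\beta(c).\tag{1}$$

**Lemma 4.** *The bonus lies in $[0,\kappa\nu_+]$ and is 2-Lipschitz in $\theta$ and in $\nu$. It equals $\kappa\nu$ if $\nu>0$ and $\theta=2\nu y$ with $y\in Y_{c,\gamma}$. If it is positive, then some $y\in Y_{c,\gamma}$ satisfies $y_i\theta_i\ge\nu$ on all but an $8\kappa$ fraction of the coordinates.*

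So a bonus can be earned only where the means contain a readable trail.

### 2.4 The algorithm Borrow-and-Repay and its performance

Assume $N^5\le T\le e^{\sqrt\Lambda}$. Put $\sigma=\sqrt{N/T}$, $\varepsilon=\sigma/\Lambda^2$ and $\omega=\ln T$.

The algorithm keeps a vector of target counts. A *block* of length $t$ at $x\in\mathcal K$ adds $tx$ to this vector. Each arm is then pulled until its count reaches the integer part of its target. Hats denote plug-in estimates, except for $\hat W$, which is defined in Appendix C.

**Algorithm 1: Borrow-and-Repay**

1. **Eliminate.** Let $\mathcal C_0$ contain all selections, each with an arbitrary admissible $(z,p)$. For $k=0,1,\dots$, while $T_k=2^kN^2\le T/\Lambda^4$:
   - Choose a distribution on $\mathcal C_k$ whose cell marginals $\lambda_v$ maximize $\sum_v\ln\lambda_v$, as in Fact 1.
   - Play a block of length $T_k$ at this mixture, and refit each $(z,p)$ to maximize $\hat V$.
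   - Keep the selections whose $\hat H$ is within $2e_k$ of the best, where $e_k=C_0\sqrt{\omega N/T_k}$ for a large constant $C_0$.

   From now on, $\mathcal C$, $\lambda$ and the estimates are those of the last such block.

2. **Choose.** If $\hat\nu\ge\sigma\Lambda^6$, let $\hat c$ maximize $\hat H$ on $\mathcal C$ and go to Step 3. Otherwise call a cell *heavy* if $\lambda_v\ge1/(nL^2)$. To *read* a cell, pull each of its arms $t_0=\lceil\varepsilon^{-2}\rceil$ times.
   - *Search.* Pick $L^{11}\Lambda^9$ distinct random gadgets. In each, follow a random key from random starting cells, reading cells as needed and giving up at any cell that is not heavy. List the outputs that lie in $\mathcal C$. Then repay.
   - *Evaluate.* Give each listed $c$ its own $\Lambda^{16}$ random gadgets, all distinct. Where all cells of $c$ are heavy, read them and estimate $\beta_\gamma(c)$. Elsewhere use zero. Let $\hat\beta(c)$ be the average, and put $\hat\beta=0$ off the list. Then repay.
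   - Let $\hat c$ maximize $\hat W+\hat\beta$ on $\mathcal C$.

3. **Commit.** Play blocks at $\hat c$ of lengths $N^2,2N^2,\dots$, refitting $(z,p)$ after each. Stop when all block lengths total $T$. Assign the remaining pulls by systematic sampling of the fractional parts of the targets.

To *repay*, let $c'$ use the cells just read and agree elsewhere with a fixed $c_0\in\mathcal C$. Play a block of length $8s(t_0+1)$ at $c'$, with $(z,p)$ maximizing $\hat V$. This raises the target of every arm just read by at least $t_0+1$, so the reading pulls count toward that block.

**Proposition 1.** *For $N^5\le T\le e^{\sqrt\Lambda}$, Algorithm 1 is feasible at $T$, satisfies $E[h(T)]\in T\mathcal D$, and has regret $O(\Lambda^{-10}\sqrt{NT}\ln T)$ on every instance.*

**Intuition behind Proposition 1.** The cell values depend only on averages and norms, so they are cheap to estimate. When $\nu$ is large, strong convexity makes the plug-in estimate of $H$ accurate. Otherwise, any selection with a significant bonus leaves many trails. Following one takes $q$ consecutive reads, but they use different stages, so a single short block repays them all.

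### 2.5 The lower bound for paced and batched algorithms

**Proposition 2.** *For $N^5\le T\le e^{\sqrt\Lambda}$, every paced or $F$-batched algorithm has regret $\Omega(\Lambda^{-9}\sqrt{NT})$ on some Bernoulli instance.*

**Proof idea.** Hide the trails of a random selection among cells with random payloads. A paced algorithm has time for only $F$ consecutive reads. It unlocks few keys by luck and follows each for fewer than $q$ steps. Two lines share at most one point, so the partial trails give no shortcut.

**Proof of Theorem 2.** We have $\sqrt\Lambda=\Theta(N^{1/948})$ and, for large $\Lambda$, $F\ge N^{1/50}$. Take $A$ to be a sufficiently large constant times $\Lambda^{-19/2}\sqrt N$. Proposition 1 gives the first claim. Proposition 2 gives regret $\Omega(\sqrt\Lambda\,A\sqrt T)$, which implies the second. ∎

**Remark 1.** The exponent $1/1000$ is not optimized, and the gap to the exponent $1/2$ of Theorem 1 remains open. We do not bound the number of facets of $\mathcal D$, and we do not claim that either algorithm is computationally efficient.

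**Remark 2.** Pacing restricts the realized counts. Our lower bound does not cover algorithms that only guarantee $E[h(t)]\in t\mathcal D$ while their counts fluctuate on a linear scale.

## A Proofs for Subsections 2.1 and 2.2

### A.1 Proof of Lemma 1

Choose the matrix of $E_k$ uniformly at random. The probability that some nonzero input has an image of weight below $k/4$ is at most $2^{k/10}e^{-k/8}$.

Uniformity fails only if a nonzero vector of weight at most $\alpha k$ is orthogonal to the images of all seeds. This has probability at most $2^{H_2(\alpha)k-\lfloor k/20\rfloor}$, where the binary entropy $H_2(\alpha)$ is below $0.04$. Both probabilities tend to zero. ∎

### A.2 Proof of Lemma 2

Feasibility at $T$ gives $|\mu^\top(h(T)-TX)|\le N$. Hence $\rho\ge N/T$. It also follows that an algorithm with worst-case regret at most $R^*(T)+N$ produces an $X$ of expected gap at most $\rho$ on every instance.

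Run this algorithm on Bernoulli arms with means
$$\mu'=\tfrac12\mathbf 1+(\rho/\eta)(\mu-\tfrac12\mathbf 1)\in[1/4,3/4]^N.$$
Gaps under $\mu'$ are $\rho/\eta$ times gaps under $\mu$. So $\lambda=E_{\mu'}X$ has $\Delta(\lambda)\le\eta$.

Take any $\delta$ with $\sum_i(T\lambda_i+1)\delta_i^2\le1/100$. The relative entropy from the run under $\mu'$ to the run under $\mu'\pm\delta$ is at most $8/100$. Their total variation distance is thus at most $1/5$.

Under each of $\mu'\pm\delta$, the corresponding gap of $X$ exceeds $4\rho$ with probability at most $1/4$. Since $2(1/4+1/5)<1$, some $X\in\mathcal D$ has gap at most $4\rho$ under both. Therefore
$$8\rho\ge(\mu'+\delta)^\top(x-X)+(\mu'-\delta)^\top(x'-X)\ge\delta^\top(x-x')-2\rho.$$
Maximizing over $\delta$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Restart at every power of two. In each epoch, let $\ell'$ be $\ell$ with the epoch length in place of $T$.

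**Algorithm.** Let $S_0$ be the vertex set of $\mathcal D$, and put $\eta_k=2^{-k}$. In phase $k$, the *price* of a vertex is $\eta_j$, where $j\le k$ is the last index for which it lies in $S_j$.

Let $\lambda^0$ be the design of Fact 1 for $\operatorname{conv}S_k$. Among mixtures of vertices with mean price at most $9\eta_k$, choose $\lambda^1$ to minimize
$$D_k=\max_{x,x'\in S_k}\sum_i\frac{(x_i-x_i')^2}{\lambda_i},\qquad\lambda=\frac{\lambda^0+\lambda^1}2.$$
Draw $\lceil C\ell'(D_k/\eta_k^2+N/\eta_k)\rceil$ arms from $\lambda$, for a large constant $C$, and estimate $\mu$ by importance weighting. Form $S_{k+1}$ by removing the vertices whose estimate is more than $\eta_k/4$ below the best in $S_k$.

**Accuracy.** A one-sample estimate of $\mu^\top(x-x')$ has variance at most $D_k$. By Fact 1 its magnitude is at most $2N$.

A vertex has at most $K+1$ coordinates above their floors, so there are at most $(N+1)^{K+1}2^K$ vertices. Alternatively, $\operatorname{conv}(S_k-S_k)$ has a $\frac12$-net of size at most $5^N$ in its own norm. The net points obey the same variance and magnitude bounds, and they control the error within a factor of two.

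By Bernstein's inequality and the smaller union bound, all differences are estimated within $\eta_k/8$ in every completed phase. The failure probability is at most the reciprocal of the epoch length.

On this event, an optimal vertex survives and the members of $S_k$ have gap at most $\eta_k$. The price of any vertex $x$ lies between $\Delta(x)$ and $8\Delta(x)+\eta_k$. Thus each round of phase $k$ costs at most $9\eta_k$.

**Regret.** If $\eta_k\ge2\rho$, the design of Lemma 2 is an admissible $\lambda^1$. For that choice, coordinates with $\lambda_i^0\ge1/T$ contribute $O(T\rho^2)$ to $D_k$. On the other coordinates, $x_i\le N/T$ for $x\in S_k$. By Fact 1 they contribute $O(N^2/T)=O(T\rho^2)$.

So the phases with $\eta_k\ge2\rho\sqrt\ell$ cost $O(\sqrt\ell\,T\rho+N\ell\ln T)$ in total. All later rounds cost $O(\sqrt\ell\,T\rho)$. Summing over $O(\ln T)$ epochs proves the theorem. ∎

## B Proofs for Subsection 2.3

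### B.1 Proof of Lemma 3

Call a stage *bad* if it contains at least $d/8$ coordinates of $\mathcal E$. There are at most $64\kappa n\le q^2/1000$ bad stages. Every other payload is decoded correctly.

Let $S$ be the set of bad points of the plane. Each point lies on $q$ of our $q^2$ lines, and two points share at most one line. Hence
$$\sum_{a,j}\big(|S\cap\ell_{a,j}|-|S|/q\big)^2\le q|S|\le q^3/1000.$$
A line with at least $q/8$ bad points contributes at least $q^2/100$. So at most $q/10$ lines, and at most $q/10$ slopes, are affected. The messages of all other lines are decoded correctly.

Discard the keys that have a bad stage or an affected slope. More than half remain, and each leads to $c$. ∎

### B.2 Proof of Lemma 4

The range follows from the bounds on $\psi_{c,\gamma}$. The Lipschitz bounds follow from $\|z\|\le1$ and $|\psi_{c,\gamma}|\le1$. If $\theta=2\nu y$, the second maximum in $\beta_\gamma(c)$ equals $\nu$, and $z=y$ gives at least $\nu+\kappa\nu$ in the first.

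Now let $\nu>0$. The second maximum, call it $m_0$, is attained at the point $z^0$ with $z_I^0=\theta_I/\max\{2\nu,\|\theta_I\|\}$ on each group $I$. Strong concavity gives
$$\langle\theta,z\rangle-\nu\|z\|^2\le m_0-\nu\|z-z^0\|^2.$$

Suppose $\|y-z^0\|^2\ge2\kappa$ for all $y\in Y_{c,\gamma}$. Then the affine function $\frac12\|z\|^2-\frac12\|z-z^0\|^2$ is a minorant of $\varphi_{c,\gamma}$. Thus $\psi_{c,\gamma}(z)\ge\|z\|^2-\frac12\|z-z^0\|^2$, and the bonus is zero.

A positive bonus therefore gives some $y$ with $\|y-z^0\|^2<2\kappa$. On all but an $8\kappa$ fraction of coordinates, $y_iz_i^0\ge1/2$, and so $y_i\theta_i\ge\nu$. ∎

## C Proofs for Subsection 2.4

The final target is $TX$ for some $X\in\mathcal K$. Systematic sampling rounds each entry up or down without bias. This proves both feasibility claims of Proposition 1.

Call $H^*-V$ the *loss* of a point, and extend it linearly to mixtures. The regret is at most one plus $1/(2B)$ times the expected sum of block lengths times losses. It suffices to bound this sum by $O(\varepsilon\omega T)$.

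We use $O(\ln T)$ events, each failing with probability $O(T^{-2})$. Their failure adds $O(1)$ regret, so we assume that they hold. Fix an optimal selection $c^*$.

### C.1 Elimination and commitment

Fact 1 gives
$$\operatorname*{avg}_{v\in c}1/\lambda_v\le L\qquad(c\in\mathcal C_k).\tag{2}$$
In particular, a positive $\lambda_v$ is at least $1/(GnL)$. Each arm of that cell receives at least $\lambda_vT_k/(8s)-1$ pulls. Split them into two samples of size $t_v=\Theta(\lambda_vT_k/s)$, which give independent estimates $\hat\theta$ and $\hat\theta'$. The plug-in quantities use the first.

Put $\eta_v=\sqrt{\omega/t_v}$. By Hoeffding's inequality, both estimates have error $O(\eta_v)$ in each coordinate of $v$, and
$$|\hat u_v-u_v|=O(\eta_v/\sqrt d),\qquad|\hat\nu-\nu|=O(\sqrt{\omega/T_k}).$$
Since $\|z\|\le1$ and $|p|\le1$, a large enough $C_0$ gives
$$|\hat V(c,z,p)-V(c,z,p)|\le e_k\quad\text{whenever }\operatorname*{avg}_{v\in c}1/\lambda_v\le2L.\tag{3}$$

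Thus $c^*$ survives, and the points used in block $k+1$ have loss at most $4e_k$. Step 1 costs
$$O\big(BN^2+\sqrt{\omega NT/\Lambda^4}\big)=O(\varepsilon\omega T).$$

The same estimates apply in Step 3 with a single selection. That step costs at most $T(H^*-H(\hat c))+O(BN^2+\sqrt{\omega sT})$. The second term is $O(\varepsilon\omega T)$ because $s\le N/L$.

It remains to show that $H^*-H(\hat c)=O(\varepsilon\omega)$ and to bound the repayments. Let $e=\Theta(\sigma\Lambda^2\sqrt\omega)$ be the last $e_k$. The errors in $u$ and $\nu$ change the values of selections in $\mathcal C$ by $O(e/\Lambda^4)=O(\varepsilon\sqrt\omega)$.

### C.2 The case $\hat\nu\ge\sigma\Lambda^6$

Here $\nu\ge\sigma\Lambda^6/2$. Let $z_c$ be the true maximizer for $c$, and let $\xi=\hat\theta-\theta$ on $c$. By strong convexity of $\Psi_c$, replacing $\theta$ by $\hat\theta$ changes $H(c)$ by an amount in
$$\big[\langle\xi,z_c\rangle,\ \langle\xi,z_c\rangle+\|\xi\|^2/(2\nu)\big].$$
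For $c\in\mathcal C$, the quadratic term is $O(e^2/\nu)=O(\varepsilon\omega)$.

Given the earlier blocks, the linear term is sub-Gaussian with variance proxy $O(s^{-1}\operatorname{avg}_{v\in c}1/t_v)$. A union bound over the $L^{s/d}$ selections bounds it by $O(e/\sqrt d)$. Hence $|\hat H-H|=O(\varepsilon\omega)$ on $\mathcal C$, as required.

### C.3 The case $\hat\nu<\sigma\Lambda^6$

Here every bonus is at most $\kappa\nu_+\le\sigma\Lambda^6$.

**Cell values.** For a group $I\subset v$, estimate $a=\|\theta_I\|$ by $\hat a=\max\{\langle\hat\theta_I,\hat\theta_I'\rangle,0\}^{1/2}$. With errors $\xi$ and $\xi'$ on $I$,
$$\langle\hat\theta_I,\hat\theta_I'\rangle-a^2=\langle\theta_I,\xi+\xi'\rangle+\langle\xi,\xi'\rangle=O\big((a\eta_v+\eta_v^2)/\sqrt b\big).$$
This is Hoeffding's inequality, applied conditionally on $\xi$ for the last term.

We have $|\hat a-a|\le\min\{|\hat a^2-a^2|/a,\ |\hat a^2-a^2|^{1/2}\}$. Therefore $|\hat a-a|=O(\eta_vb^{-1/4})$. Define $\hat W$ from $\hat a$, $\hat u$ and $\hat\nu$. Then on $\mathcal C$,
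$$|\hat W-W|=O(e/\Lambda^4)=O(\varepsilon\sqrt\omega).$$

**Search.** Draw the reading samples in advance. All readings of $\theta$ have error $O(\varepsilon\sqrt\omega)$. By (2), a selection in $\mathcal C$ has a non-heavy cell in at most a $1/L$ fraction of the gadgets.

Suppose $\beta(c^*)\ge C_1\varepsilon\sqrt\omega$ for a large constant $C_1$. Then $\nu$ exceeds the reading error, and at least a $3\Lambda^{-8}$ fraction of gadgets have positive bonus at $c^*$. Exclude those in which $c^*$ has a non-heavy cell, and those already tried. A fraction of at least $\Lambda^{-8}$ remains.

In such a gadget, Lemmas 3 and 4 show that half of the keys lead to $c^*$. The starting cells are guessed correctly with probability $L^{-11}$. So $c^*$ is listed except with probability $e^{-\Lambda/2}\le T^{-2}$.

**Evaluation.** Use the Lipschitz bounds and Hoeffding's inequality for sampling without replacement. Every listed $c$ satisfies
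$$|\hat\beta(c)-\beta(c)|=O\big(\varepsilon\sqrt\omega+\sigma\Lambda^6(L^{-1}+\Lambda^{-8}\sqrt\omega)\big)=O(\varepsilon\sqrt\omega).$$
Off the list, $\hat\beta=0\le\beta$. If $c^*$ is off the list, its bonus is $O(\varepsilon\sqrt\omega)$. Equation (1) now gives $H^*-H(\hat c)=O(\varepsilon\sqrt\omega)$.

**Repayment.** Let $D_v\ge0$ be the largest cell value in the stage of $v$ minus $W_v$, and put $D(c)=\operatorname{avg}_{v\in c}D_v$. By (1), $D(c)$ differs from $H^*-H(c)$ by at most $\sigma\Lambda^6$. Thus $D(c)=O(\sigma\Lambda^6)$ on $\mathcal C$. Averaging over the design gives
$$\operatorname*{avg}_{\text{stages }j}\ \sum_{v\text{ in }j}\lambda_vD_v=O(\sigma\Lambda^6).$$

A heavy cell in stage $j$ has $D_v$ at most $nL^2$ times the inner sum. Each of Search and Evaluate uses a uniformly random set of gadgets, forming a fraction of at most $L^{11}\Lambda^{25}/G=1/(nL^2)$. Consequently,
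$$E[D(c')]\le D(c_0)+O(\sigma\Lambda^6)=O(\sigma\Lambda^6).$$
Also $\operatorname{avg}_{v\in c'}1/\lambda_v\le L+1$, so (3) applies to $c'$. The repayment point therefore has expected loss $O(\sigma\Lambda^6)$.

Its block has length $O(s/\varepsilon^2)=O(T/\Lambda^8)$, so it costs $O(\varepsilon T)$. The blocks of Steps 1 and 2 have total length below $T$. This proves Proposition 1. ∎

## D Proofs for Subsection 2.5

Put $\tau=T/(sF)\ge1$ and $\nu=\alpha/(40\sqrt\tau)=\Theta(\sigma/\Lambda)$. All $o(1)$ terms refer to $\Lambda\to\infty$.

Draw $c^*$ uniformly and call its cells *planted*. Generate their payloads as in Subsection 2.3, with uniform shares and seeds. Give all other cells independent uniform payloads of the corresponding lengths. Encode each payload with an independent uniform seed, obtaining signs $y$.

Use Bernoulli rewards with every $u$ equal to $1/2$ and $\theta=2\nu y$. All cells then have the same value $W_v$, and $\beta(c^*)=\kappa\nu$. We bound the regret averaged over this prior.

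### D.1 Reduction to $F$ rounds of reading

For a paced algorithm, place checkpoints at the times $\lfloor kT/F\rfloor$. By Markov's inequality, $h(t)$ is within $\tau/4$ of $t\mathcal K$ at all checkpoints with probability $1-O(F^2s/N^2)=1-o(1)$. Consider this event.

Count a pull of $i+$ or $i-$ as a pull of coordinate $i$. At each checkpoint, *open* the cells in which some coordinate has had at least $\tau$ pulls.

Choose any one coordinate from each cell of a stage. At every point of $t\mathcal K$, their counts sum to $t/(2s)$. This has two consequences.

- A stage has at most $F$ open cells in total.
- A coordinate gains at most $2\tau$ pulls between consecutive checkpoints.

So a closed cell uses only the *prefixes* of its arms, meaning their first $\lfloor4\tau\rfloor$ rewards.

For a batched algorithm, instead open at the start of each batch the cells in which some coordinate will have reached $\tau$ pulls by its end. The terminal distance bound again allows at most $F$ open cells per stage, with probability $1-o(1)$.

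In either case, the algorithm can be simulated, with probability $1-o(1)$, by a *reader*. The reader sees all prefixes and the rewards of $0\pm$. It opens cells in $F$ rounds, at most $F$ per stage in total, and sees all rewards of the open cells. It stops if the simulation would break these rules.

### D.2 Prefixes reveal nothing

Let $P_\pm$ be the law of the two prefixes of a coordinate whose sign is $\pm1$. Pinsker's inequality bounds their total variation distance by $19\nu\sqrt\tau\le\alpha/2$. Hence we can write
$$P_\pm=(1-\alpha/2)P_0+(\alpha/2)P'_\pm.$$
Mark each coordinate independently with probability $\alpha/2$, and use the second component on the marked ones.

With probability $1-o(1)$, no cell has more than $\alpha d$ marks. Condition on such a pattern. By Lemma 1, the prefixes are independent of $c^*$ and all payloads. Given its payload and prefixes, the remaining rewards of a cell are independent of everything else.

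We may therefore assume that the reader learns only the payloads of the cells it opens.

### D.3 Few keys are unlocked

Call a key *unlocked* when all 11 of its planted cells are open. Call a line unlocked when more than $\alpha q$ of its planted cells are open.

After each round, tell the reader which open cells are planted, and announce the messages of all unlocked keys and lines. Halt if a last line $\ell_{a,q}$ is unlocked. A stage is *announced* once an announced message names its planted cell.

Fix the reader's private randomness. The probability of a history is the same for all values of $c^*$ consistent with these statements. Indeed, unplanted payloads are uniform, the visible shares of a locked key or line are uniform, and all other visible shares depend only on announced messages.

Consequently, in the stages that are unannounced and whose planted cell is still closed, the planted cells are conditionally independent and uniform among the closed cells. We can thus generate the process from independent uniform ranks $J_j\in\{1,\dots,L\}$. While stage $j$ is unannounced, its $J_j$-th opened cell is the planted one.

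Call stage $j$ *lucky* if $J_j\le F$, which has probability $\Lambda^{-2}$. Call a key lucky if all its stages are. The expected number of lucky keys in a gadget is $q^2\Lambda^{-22}=1$.

Chernoff bounds and a union bound over polynomially many events give the following, with probability $1-o(1)$.

- Every line has at most $\alpha q/2$ lucky points.
- Every gadget has at most $\alpha\Lambda/4$ lucky keys.

We claim that a line $\ell_{a,j}$ is unlocked by the end of round $k$ only if $a$ is the slope of a lucky key in its gadget and $j<k$.

Suppose this holds before round $k$. Key stages are never announced, so every unlocked key is lucky. The stages announced before round $k$ therefore lie on lines with the slope of a lucky key and index less than $k$. A gadget has at most $F\alpha\Lambda/4=\alpha q/4$ such lines.

Any other line meets each of them in at most one point. Its open planted cells lie in lucky or previously announced stages, so there are at most $3\alpha q/4$ of them. It stays locked, which proves the claim.

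Since $F<q$, no last line is ever unlocked. Thus each gadget ends with at most $\alpha\Lambda/4$ unlocked keys.

### D.4 Proof of Proposition 2

Every key message ends with at least $M/2$ zeros. Choose one cell in each stage of a key, at least one of them unplanted. The XOR of their payloads is uniform, so it ends in this way with probability at most $2^{-M/2}$. There are at most $Gq^2L^{11}$ such choices. With probability $1-o(1)$, none ends in this way.

Now suppose $\beta_\gamma(c)>0$. By Lemmas 3 and 4, the payloads of $c$ agree with those of some word of $Y_{c,\gamma}$ in all but $q^2/1000$ stages. So at least $q^2/2$ keys have a correctly padded XOR, and $c$ uses planted cells throughout those keys. At most $\alpha\Lambda/4$ of them are unlocked. Hence $c$ contains at least $q^2/4$ closed planted cells of gadget $\gamma$.

Let $X$ be a point of $\mathcal K$ nearest to $h(T)/T$. Write it as the mean of $x(c,z,p)$ for a random triple $(c,z,p)$. If $c$ uses a closed cell with probability $m_v$, then $Tm_v/(2s)\le5\tau/4$. Thus $m_v\le3/F$.

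A gadget has $n=12q^2$ planted cells. Under this mixture,
$$\Pr[\beta_\gamma(c)>0]\le\frac{3n/F}{q^2/4}=\frac{144}F.$$
By (1), with probability $1-o(1)$,
$$\Delta(X)\ge\frac{\kappa\nu}{2B}\Big(1-\frac{144}F\Big).$$
Also $\Delta(X)\ge0$ always.

Finally, all means are within $2\nu$ of $1/2$, so
$$E\big|\mu^\top(h(T)-TX)\big|\le2\nu(T/N^2+1)=o(\nu T/B).$$
The average regret is therefore at least
$$(1-o(1))\,\frac{\kappa\nu T}{2B}=\Omega\big(\Lambda^{-9}\sqrt{NT}\big),$$
and some instance has regret at least this average. ∎
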